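# Prior-dependent analysis of posterior sampling reinforcement learning via posterior mean increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Luo (2024) proved that posterior sampling for reinforcement learning (PSRL) in a linear mixture MDP has Bayesian regret at most $\sqrt{2dH^3L\sum_h\log\det(I+L\Gamma_{1,h})}$. Here $d$ is the feature dimension, $H$ the horizon, $L$ the number of episodes, and $\Gamma_{1,h}$ the prior covariance at stage $h$. We give a short, self-contained proof under the same assumptions. It writes the regret as an inner product with the increment of the posterior mean, then applies Cauchy–Schwarz and $\log t\le t-1$. No decoupling lemma, variance reduction theorem or elliptical potential lemma is needed. The proof also lowers the constant $2$ to $3/4$ and gives a bound with no explicit dependence on $d$.

## 1 Introduction

In each episode, PSRL draws a model from the posterior and acts optimally for it. An agent with a concentrated prior has little to learn, so its regret should be small. For linear mixture MDPs, Li and Luo (2024) made this precise with a bound that depends on the prior only through its covariance.

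**Motivation.** The shortest route we know to their theorem goes through the linear bandit analysis of Hamidi and Bayati (2023). It bounds the regret by posterior variances along the observed features, and then sums those variances by imitating the Gaussian covariance update. This takes several lemmas, because a non-Gaussian posterior covariance has no closed form and can increase.

**Important Question.**

> *Can the prior-dependent bound be proved without first summing the posterior variances along the features?*

### 1.1 Key Contributions

- We prove Theorem 1 of Li and Luo (2024) at full strength from Bayes' rule, the law of total variance and elementary inequalities.
- With no extra work, the proof gives a smaller constant (Theorem 1) and a dimension-free bound (Remark 2).

### 1.2 Preview of Technical Novelty

*An exact formula for the regret.* The regret at one stage is $\mathbb E\langle Z,X\rangle$, where $Z$ is the centered posterior sample and $X$ is a feature. Let $\Gamma$ be the posterior covariance and $A=I+L\Gamma$. The vector $\Gamma X$ is the covariance between the next observed value and the increment $\delta$ of the posterior mean. Substituting this into $X=A^{-1}(X+L\Gamma X)$ links the regret directly to $\delta$.

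*One inequality, used twice.* In the norm defined by $A^{-1}$, the squared lengths of $Z$ and $\delta$ both have the form $L^{-1}\,\mathbb E\operatorname{Tr}(A^{-1}(A-B))$. The tangent inequality for $\log\det$ bounds the first by the potential $\mathbb E\log\det A$ and the second by its decrease, which telescopes.

### 1.3 Related Works

**Linear function approximation.** Treating next-state values as linear observations of the model is the value-targeted regression idea of Ayoub et al. (2020). Li and Luo (2024) applied it to PSRL, and we keep their setting and features.

**Randomized exploration.** PSRL goes back to Thompson (1933) and Strens (2000). The reduction of its regret to on-policy Bellman errors is due to Osband et al. (2013). Our Lemma 1 is the form of this reduction used by Li and Luo, and we reprove it. Goo and Hong (2026) recently obtained the minimax rate $\widetilde O(d\sqrt{H^3L})$ for bounded parameters, even with dependent stages, using variance-adaptive confidence sets. That rate is uniform over priors, whereas the bound studied here vanishes with the prior covariance.

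**Bayesian regret analysis.** Charging regret to the progress of the posterior is the method of Russo and Van Roy (2016). Lattimore and Szepesvári (2019) extended it to general convex potentials of a martingale. The decoupling inequality that we avoid comes from Russo and Van Roy (2016) and Kalkanlı and Özgür (2020).

The closest work is Hamidi and Bayati (2023). We take from them the potential $\log\det(I+x\Gamma)$ for general priors. The computation $\operatorname{Cov}(\theta^*,Y)=\Gamma X$ behind our Lemma 2 also appears inside their variance reduction proof, and inside that of Li and Luo. Telescoping the tangent inequality for $\log\det$ is familiar from online convex optimization (Hazan et al., 2007). Our contribution is the direct combination of these ingredients in equation (4) below.

## 2 Preliminaries

**Finite horizon MDP.** An episode has stages $h=0,\dots,H-1$ and starts from $s_0\sim\rho$. At $x=(h,s,a)$, the agent receives a reward with mean $R(x)\in[0,1]$ and moves to a state drawn from $P(\cdot\mid x)$. Only $P$ is unknown, and the state and action spaces may be infinite. We write $V^M_{\pi,h}$ for the stage-$h$ value function of policy $\pi$ in model $M$, with $V^M_{\pi,H}=0$, and set $\bar V^M_\pi=\int V^M_{\pi,0}\,d\rho$.

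**Linear mixture MDPs.** For a known feature map $\phi$ with values in $\mathbb R^d$,
$$P(s'\mid x)=\langle\theta_h^*,\phi(s'\mid x)\rangle,\qquad x=(h,s,a).$$
This is a density with respect to a reference measure $ds'$, which is counting measure in the discrete case. The parameter $\Theta^*=(\theta_0^*,\dots,\theta_{H-1}^*)$ of the true model $M$ is drawn from a prior on parameters that define proper transition kernels.

**Bayesian RL and regret.** As usual, we assume that an optimal policy can be chosen as a measurable function of the model.

> **Algorithm 1: PSRL, episode $\ell$.**
> 1. With fresh randomness, draw $\hat\Theta_\ell=(\hat\theta_{\ell,h})_h$ from the posterior of $\Theta^*$ given all earlier states and actions.
> 2. Compute an optimal policy $\pi_\ell$ for the corresponding model $\hat M_\ell$.
> 3. Run $\pi_\ell$ in $M$, visiting $x_{\ell,h}=(h,s_{\ell,h},a_{\ell,h})$ and ending at $s_{\ell,H}$.

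With $\pi^*$ optimal for $M$, the Bayesian regret is
$$\mathfrak{BR}(L)=\sum_{\ell=1}^L\mathbb E\big[\bar V^M_{\pi^*}-\bar V^M_{\pi_\ell}\big].$$

**Histories.** Let $\mathcal H_\ell$ record the samples and trajectories of episodes $1,\dots,\ell-1$. Let $\mathcal H_{\ell,h}$ record in addition $\hat\Theta_\ell$ and $x_{\ell,0},\dots,x_{\ell,h}$. As $\sigma$-algebras, $\mathcal H_\ell\subseteq\mathcal H_{\ell,h}\subseteq\mathcal H_{\ell+1}$. We write $\mathbb E_\ell$ and $\mathbb E_{\ell,h}$ for conditional expectation given $\mathcal H_\ell$ and $\mathcal H_{\ell,h}$.

**Definition 1 (Feature and response).** With $\hat V_{\ell,h}=V^{\hat M_\ell}_{\pi_\ell,h}$ and $\phi_V(x)=\int\phi(s'\mid x)V(s')\,ds'$, set
$$X_{\ell,h}=\phi_{\hat V_{\ell,h+1}}(x_{\ell,h}),\qquad Y_{\ell,h}=\hat V_{\ell,h+1}(s_{\ell,h+1}).$$

**Definition 2 (Posterior moments).** Set $\mu_{\ell,h}=\mathbb E_\ell[\theta_h^*]$ and $\Gamma_{\ell,h}=\operatorname{Cov}(\theta_h^*\mid\mathcal H_\ell)$.

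The prior covariances $\Gamma_{1,h}$ appear in the bound, so they are taken to be finite.

## 3 Bayesian regret bound for PSRL

We use the two assumptions of Li and Luo (2024, Theorem 1).

**Assumption 1.** $\|\phi_V(x)\|_2\le1$ for every $x$ and every measurable $V$ with values in $[0,1]$.

**Assumption 2.** Under the prior, $\theta_0^*,\dots,\theta_{H-1}^*$ are independent.

> **Theorem 1 (Prior-dependent bound).** Let $D_h=\log\det(I+L\Gamma_{1,h})$. Under Assumptions 1 and 2, for every $L\ge1$, PSRL satisfies
> $$\mathfrak{BR}(L)\le\sum_{h=0}^{H-1}(H-1-h)\sqrt{L\min\{d,D_h\}}\Big(1+\tfrac12\sqrt{D_h}\Big)\le\sqrt{\tfrac34\,dH^3L\sum_{h=0}^{H-1}D_h}.$$

The theorem of Li and Luo is the last bound with $2$ in place of $3/4$. The proof is in Appendix A.

**Remark 1 (Prior-free bound).** If $\|\theta_h^*\|_2\le B$ almost surely, then $\operatorname{Tr}\Gamma_{1,h}\le B^2$, so $D_h\le d\log(1+LB^2/d)$. With $T=HL$, the regret is therefore at most $d\sqrt{H^3T\log(1+LB^2/d)}$.

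**Remark 2 (Dimension-free bound).** The first inequality gives $\mathfrak{BR}(L)\le H\sqrt L\sum_h(\sqrt{D_h}+D_h/2)$. For example, if the $i$-th largest eigenvalue of each $\Gamma_{1,h}$ is at most $2^{-i}$, the regret is $O(H^2\sqrt L\log^2(1+L))$ uniformly in $d$.

**Comparison with Li and Luo (2024) and Hamidi and Bayati (2023).** After the standard regret decomposition, both papers take four steps:

1. a decoupling inequality, proved by diagonalizing a second-moment matrix;
2. a rank-one semidefinite bound on the expected next covariance, proved by optimizing over linear predictors;
3. a log-determinant inequality with a changing scale, proved by Sherman–Morrison and a limiting argument for singular matrices;
4. an induction on the number of remaining rounds.

We replace these four steps with Lemmas 2 and 3 below, each proved in a few lines, and Cauchy–Schwarz.

## 4 A posterior mean perspective of model learning

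### 4.1 Regret decomposition

The feature $X_{\ell,h}$ is $\mathcal H_{\ell,h}$-measurable, and the response $Y_{\ell,h}$ is $\mathcal H_{\ell+1}$-measurable. The function $\hat V_{\ell,h+1}$ takes values in $[0,b_h]$, where $b_h=H-1-h$. The linear mixture model and Assumption 1 therefore give
$$\mathbb E[Y_{\ell,h}\mid\mathcal H_{\ell,h},\Theta^*]=\langle\theta_h^*,X_{\ell,h}\rangle,\qquad |Y_{\ell,h}-b_h/2|\le b_h/2,\qquad\|X_{\ell,h}\|_2\le b_h.\tag{1}$$

**Fact 1.** *The law of $\theta_h^*$ given $\mathcal H_{\ell,h}$ equals its law given $\mathcal H_\ell$. Moreover, $\hat\Theta_\ell$ and $\Theta^*$ have the same law given $\mathcal H_\ell$.*

To see this, apply Bayes' rule to either history. Each recorded transition contributes a likelihood factor $\langle\theta_j,\phi(s_{k,j+1}\mid x_{k,j})\rangle$, which involves a single $\theta_j$. Samples, initial states and actions are drawn from kernels that depend only on the preceding record, so they contribute no factor involving the parameter.

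By Assumption 2, the posterior is thus a product over stages, and its $h$-th factor depends only on the recorded transitions out of stage $h$. These are the same in $\mathcal H_\ell$ and $\mathcal H_{\ell,h}$, which proves the first claim. The posterior given $\mathcal H_\ell$ is also a function of the past states and actions alone. Hence it is the distribution sampled in Algorithm 1, which proves the second claim.

**Lemma 1 (Regret decomposition).**
$$\mathfrak{BR}(L)=\sum_{h=0}^{H-1}\sum_{\ell=1}^L\mathbb E\langle\hat\theta_{\ell,h}-\mu_{\ell,h},\,X_{\ell,h}\rangle.$$

### 4.2 Posterior mean increments

Fix a stage $h$ and drop that index from $\theta^*,\hat\theta,\mu,\Gamma,X,Y,b$ and $D$. Define
$$Z_\ell=\hat\theta_\ell-\mu_\ell,\qquad\delta_\ell=\mu_{\ell+1}-\mu_\ell,\qquad A_\ell=I+L\Gamma_\ell.$$
The feature can be recovered from how the posterior mean moves with the response.

> **Lemma 2 (Increment identity).**
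> $$A_\ell X_\ell=\mathbb E_{\ell,h}\big[X_\ell+L(Y_\ell-b/2)\,\delta_\ell\big].$$

### 4.3 One potential for samples and increments

For a square-integrable random vector $W$, define the deterministic quantities
$$\|W\|_{(\ell)}^2=\mathbb E\big[W^\top A_\ell^{-1}W\big],\qquad\Phi_\ell=\mathbb E\log\det A_\ell.$$
The norm comes from the inner product $\mathbb E[U^\top A_\ell^{-1}W]$. Since $A_\ell\succeq I$, it satisfies $\|W\|_{(\ell)}^2\le\mathbb E\|W\|_2^2$. Both $Z_\ell$ and $\delta_\ell$ are square-integrable because $\theta^*$ is. Also $\Phi_1=D$ and $0\le\Phi_\ell\le L\,\mathbb E\operatorname{Tr}\Gamma_\ell<\infty$.

> **Lemma 3 (Norm bounds).**
> $$L\|\delta_\ell\|_{(\ell)}^2\le\Phi_\ell-\Phi_{\ell+1},\tag{2}$$
> $$L\|Z_\ell\|_{(\ell)}^2\le\min\{d,D\}.\tag{3}$$

Appendix A deduces Theorem 1 from the three lemmas, and Appendix B proves them.

## 5 Discussions

- **Generality.** The argument needs no bound on $\|\theta_h^*\|_2$. The posterior covariances may be singular, and they need not decrease along a sample path.
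- **Bounded responses.** We use that $Y_\ell$ is bounded, which is automatic in this setting. The bandit theorem of Hamidi and Bayati (2023) also covers unbounded noise of bounded variance, which we do not address.
- **Independence and horizon.** Assumption 2 enters only through Fact 1. Like Li and Luo (2024), we control each response by its range, so the worst-case rate remains a factor $\sqrt H$ above that of Goo and Hong (2026), up to logarithms.

## Appendix A: Proof of Theorem 1

### A.1 Bounding one stage

Fix $h$ and let $m=\min\{d,D\}$. The vector $A_\ell^{-1}Z_\ell$ is $\mathcal H_{\ell,h}$-measurable. Take its inner product with both sides of Lemma 2, take expectations, and apply Cauchy–Schwarz with the bounds in (1):
$$\mathbb E\langle Z_\ell,X_\ell\rangle=\mathbb E\Big[Z_\ell^\top A_\ell^{-1}\big(X_\ell+L(Y_\ell-b/2)\delta_\ell\big)\Big]\le\|Z_\ell\|_{(\ell)}\Big(b+\frac{bL}{2}\|\delta_\ell\|_{(\ell)}\Big).\tag{4}$$
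By Cauchy–Schwarz and (2),
$$\sum_{\ell=1}^L\|\delta_\ell\|_{(\ell)}\le\Big(\sum_{\ell=1}^LL\|\delta_\ell\|_{(\ell)}^2\Big)^{1/2}\le\sqrt{\Phi_1-\Phi_{L+1}}\le\sqrt D.$$
By (3), $\|Z_\ell\|_{(\ell)}\le\sqrt{m/L}$. Summing (4) over $\ell$ therefore gives
$$\sum_{\ell=1}^L\mathbb E\langle Z_\ell,X_\ell\rangle\le b\sqrt{Lm}\,\Big(1+\tfrac12\sqrt D\Big).\tag{5}$$

### A.2 Putting the stages together

Lemma 1 and (5) give the first inequality of the theorem. Since $m\le D\le dD$ and $mD\le dD$, the right side of (5) is at most $\frac32b\sqrt{dLD}$. Finally, $\sum_hb_h^2\le H^3/3$, so Cauchy–Schwarz gives
$$\frac32\sqrt{dL}\sum_{h=0}^{H-1}b_h\sqrt{D_h}\le\sqrt{\tfrac34\,dH^3L\sum_{h=0}^{H-1}D_h}.\qquad\blacksquare$$

## Appendix B: Proofs of the lemmas in Section 4

### B.1 Proof of Lemma 1

By Fact 1, $\hat M_\ell$ has the same law as $M$. The initial state $s_{\ell,0}\sim\rho$ is independent of $\hat M_\ell$, so $\mathbb E\bar V^M_{\pi^*}=\mathbb E\hat V_{\ell,0}(s_{\ell,0})$. Also $\mathbb E\bar V^M_{\pi_\ell}=\mathbb E\sum_hR(x_{\ell,h})$.

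The Bellman equation of $\hat M_\ell$ reads $\hat V_{\ell,h}(s_{\ell,h})=R(x_{\ell,h})+\langle\hat\theta_{\ell,h},X_{\ell,h}\rangle$. Subtract $Y_{\ell,h}=\hat V_{\ell,h+1}(s_{\ell,h+1})$ from both sides and sum over $h$:
$$\hat V_{\ell,0}(s_{\ell,0})-\sum_hR(x_{\ell,h})=\sum_h\big(\langle\hat\theta_{\ell,h},X_{\ell,h}\rangle-Y_{\ell,h}\big).$$
By (1) and Fact 1, $\mathbb E_{\ell,h}[Y_{\ell,h}]=\langle\mu_{\ell,h},X_{\ell,h}\rangle$. Take expectations and sum over $\ell$. $\blacksquare$

### B.2 Proof of Lemma 2

We have
$$\begin{aligned}
\mathbb E_{\ell,h}\big[\delta_\ell\,(Y_\ell-b/2)\big]
&=\mathbb E_{\ell,h}\big[(\theta^*-\mu_\ell)(Y_\ell-b/2)\big]\\
&=\mathbb E_{\ell,h}\big[(\theta^*-\mu_\ell)(\langle\theta^*,X_\ell\rangle-b/2)\big]=\Gamma_\ell X_\ell.
\end{aligned}$$
The first equality holds because $\delta_\ell=\mathbb E_{\ell+1}[\theta^*-\mu_\ell]$ and $Y_\ell$ is $\mathcal H_{\ell+1}$-measurable. The second follows from (1). The third holds because, by Fact 1, $\theta^*$ has mean $\mu_\ell$ and covariance $\Gamma_\ell$ given $\mathcal H_{\ell,h}$. Multiply by $L$ and add $X_\ell$. $\blacksquare$

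### B.3 Proof of Lemma 3

For any positive definite $A$ and $B$, summing $1-t\le-\log t$ over the eigenvalues of $A^{-1/2}BA^{-1/2}$ gives
$$\operatorname{Tr}\big(A^{-1}(A-B)\big)\le\log\det A-\log\det B.\tag{6}$$

The law of total variance gives $\mathbb E_\ell[\delta_\ell\delta_\ell^\top]=\Gamma_\ell-\mathbb E_\ell[\Gamma_{\ell+1}]$. Since $A_\ell$ is $\mathcal H_\ell$-measurable, (6) yields
$$L\|\delta_\ell\|_{(\ell)}^2=\mathbb E\operatorname{Tr}\big(A_\ell^{-1}(A_\ell-A_{\ell+1})\big)\le\Phi_\ell-\Phi_{\ell+1}.$$
This is (2). Its left side is nonnegative, so $\Phi_\ell\le\Phi_1=D$ for all $\ell$.

Fact 1 gives $\mathbb E_\ell[Z_\ell Z_\ell^\top]=\Gamma_\ell$, so in the same way
$$L\|Z_\ell\|_{(\ell)}^2=\mathbb E\operatorname{Tr}\big(A_\ell^{-1}(A_\ell-I)\big)\le\Phi_\ell\le D.$$
The last trace equals $d-\operatorname{Tr}A_\ell^{-1}$, so it is also at most $d$. This proves (3). $\blacksquare$
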